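\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Bd}{\mathbb{B}\setminus\{0\}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\law}{\overset{\mathcal{L}}{\rightarrow}}

\begin{document}

\title[Expected shortfalls and convergence in distribution]{A direct proof that Monge-Kantorovich expected shortfalls characterize convergence in distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bercu, Bigot and Thurin showed that center-outward expected shortfalls characterize random vectors and their convergence in distribution. We give a short proof that invokes neither a stability theorem nor a uniqueness theorem for optimal transport. Weak convergence is tested against the arctangent of the difference of two dual potentials, and monotonicity does the rest. No assumption on the approximating distributions is needed. We also treat their companion theorem on superquantiles. One implication holds without its domination hypothesis. The other is false as stated in dimension $d\geq 2$, and we prove corrected versions of it.
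\end{abstract}

\maketitle

\noindent \emph{Keywords:} center-outward quantiles, expected shortfall, superquantile, convergence in distribution, stability of optimal transport.

\medskip
\noindent \emph{AMS classifications:} 62H05, 60B10, 49Q22.

\section{Introduction}

\subsection{Integrated quantile functions}
An integrable real random variable with quantile function $Q$ has, at each level $\alpha\in\,]0,1[$, an expected shortfall and a superquantile,
$$
E(\alpha)=\frac1\alpha\int_0^\alpha Q(t)\,dt
\qquad\text{and}\qquad
S(\alpha)=\frac1{1-\alpha}\int_\alpha^1 Q(t)\,dt .
$$
In $\RR^d$, the role of $Q$ is taken by the center-outward, or Monge-Kantorovich, quantile function of \cite{CGHH,HBCM}. This is the gradient of a convex function that sends the spherical uniform distribution on the unit ball to the distribution of interest. Bercu, Bigot and Thurin \cite{BBT} obtained multivariate functions $E$ and $S$ by forming the two averages above along each radius of the ball.

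Their central result \cite[Theorem 2.3]{BBT} concerns integrable distributions whose quantile functions are homeomorphisms away from the origin. It says that $X_n$ converges in distribution to $X$ if and only if $E_n\to E$ pointwise, or equivalently locally uniformly, on the punctured ball. It has two companions. By \cite[Theorem 2.2]{BBT}, each of $E$ and $S$ determines the distribution, and \cite[Theorem 2.4]{BBT} is a convergence criterion for $S$ under a domination hypothesis. Our numbering of these results is that of the arXiv version.

\subsection{Background on the stability of transport maps}
The difficulty is to pass from weak convergence of distributions to convergence of their quantile functions $Q_n$, with a uniform bound near the origin, where the limit may be discontinuous. In \cite{BBT}, convergence of the convex potentials is imported from \cite[Theorem 2.8]{BL}, whose proof uses graphical convergence of subdifferentials. That theorem is stated for convergence in the quadratic Wasserstein distance, and \cite{BBT} refers to \cite{HBCM} for its use under weak convergence. Three theorems of \cite{Rock} on sequences of convex functions then give the convergence of the gradients and the bound.

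Stability without moment assumptions is proved in \cite{GS} and, in great generality, in \cite{Segers}. The usual scheme has three steps: show that the potentials, the couplings or the graphs form a relatively compact family, check that any limit is again a cyclically monotone transport, and identify it by a uniqueness theorem \cite{Brenier,McCann}.

A more direct method is known for compactly supported targets. One integrates the difference of the two dual potentials against the difference of the two targets. When one map is Lipschitz, this bounds the $L^2$ distance between the maps in terms of the Wasserstein distance $W_1$. The argument is given in \cite[Section 2]{MDC}, as a variant of a result of Ambrosio reported in \cite{Gigli}, and it is the closest antecedent of ours. It does not apply as it stands, because $Q$ need not be Lipschitz and weak convergence does not control integrals of unbounded functions.

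\subsection{Main contributions}
We observe that the inequality behind this method holds pointwise, and that its sign survives composition with an increasing function. Composing with the arctangent makes the test functions bounded, so that weak convergence suffices. This single step replaces the three steps above. One elementary lemma on monotone maps then gives the locally uniform convergence, the bound near the origin and the converse implication. The only result of optimal transport that we take for granted is the existence of quantile functions.

The lemma is a form of Minty's monotonicity argument \cite{Minty}. Truncating potentials that may fail to be integrable is also a known device, used to prove the optimality of cyclically monotone plans, see \cite{ST} and the survey \cite{DKW}. The stability statement that we reach is contained in \cite[Theorem 1.1 and Lemma 3.4]{Segers}, so that our contribution to it is the proof.

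We recover \cite[Theorems 2.2 and 2.3]{BBT} in full, the latter under weaker hypotheses. For \cite[Theorem 2.4]{BBT} this is impossible when $d\geq2$: we give an example that satisfies its hypotheses and converges in distribution, while $S_n(u)\to S(u)$ fails at every point. We show that the conclusion holds in probability, and that it holds almost everywhere when the domination is imposed on the quantile functions themselves.

\subsection{Outline of the paper}
Section \ref{sec:main} contains the definitions, the stability argument and the three theorems. The counterexample is built in Section \ref{sec:counter}, and Section \ref{sec:conclu} ends with a remaining question.

\section{Center-outward expected shortfalls and weak convergence}\label{sec:main}

\subsection{Main definitions}
Let $\BB$ be the open unit ball of $\RR^d$ and $\sigma$ the uniform probability measure on the sphere $\Sph$. The spherical uniform distribution $U_d$ is the law of $U=R\Phi$, where $R$ is uniform on $]0,1[$ and independent of $\Phi\sim\sigma$. Its density on $\BB$ is proportional to $\Vert u\Vert^{1-d}$. Hence ``almost everywhere'' (a.e.) has the same meaning for $U_d$ and for the Lebesgue measure on $\BB$.

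\begin{definition}
A center-outward quantile function of a probability measure $\nu$ on $\RR^d$ is a Borel map $Q:\BB\to\RR^d$ such that $Q(U)\sim\nu$ and $Q(u)\in\partial\psi(u)$ for all $u\in\BB$, where the potential $\psi:\BB\to\RR$ is convex and $\psi(0)=0$.
\end{definition}

Every $\nu$ has one, by \cite{McCann}. Where $\psi$ is not differentiable, any Borel choice of subgradient is allowed. The subgradient inequalities at $u$ and at $v$ read
\begin{equation}\label{subgrad}
\langle Q(u),v-u\rangle\leq\psi(v)-\psi(u)\leq\langle Q(v),v-u\rangle,\qquad u,v\in\BB .
\end{equation}
As in \cite{BBT}, $\mathcal P_1(\RR^d)$ is the set of distributions with a finite first moment, and $\mathcal P_*(\RR^d)\subset\mathcal P_1(\RR^d)$ consists of those for which $Q$ maps $\Bd$ homeomorphically onto its image.

\begin{definition}[\cite{BBT}]
For $u=r\varphi$ with $0<r<1$ and $\varphi\in\Sph$, the expected shortfall and, if $\nu\in\mathcal P_1(\RR^d)$, the superquantile are
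$$
E(u)=\frac1r\int_0^rQ(t\varphi)\,dt=\int_0^1Q(tu)\,dt
\qquad\text{and}\qquad
S(u)=\frac1{1-r}\int_r^1Q(t\varphi)\,dt .
$$
\end{definition}

Besides basic measure theory, we use two textbook facts.
\begin{enumerate}
\item[(F1)] A selection of the subdifferential of a finite convex function on $\BB$ is bounded on compact subsets of $\BB$ and continuous at almost every point \cite[Theorems 24.7 and 25.5, Corollary 24.5.1]{Rock}.
\item[(F2)] If $\nu_n\to\nu$ weakly, then $\int f_n\,d(\nu_n-\nu)\to0$ for any uniformly bounded sequence $(f_n)$ with a common Lipschitz constant \cite[Theorem 11.3.3]{Dudley}.
\end{enumerate}
By (F1), $E$ is defined on all of $\Bd$. If $\nu\in\mathcal P_1(\RR^d)$, Fubini's theorem shows that $Q$ is integrable along $\sigma$-almost every radius, so that $S$ is defined a.e. Finally, \eqref{subgrad} places $\psi(u)$ between the left and right Riemann sums of the nondecreasing function $t\mapsto\langle Q(tu),u\rangle$ on $[0,1]$. This proves the identity
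\begin{equation}\label{psiE}
\psi(u)=\int_0^1\langle Q(tu),u\rangle\,dt=\langle E(u),u\rangle ,
\end{equation}
which is due to \cite{BBT}, as is its use for the converse implication below.

From now on, $X_n$ and $X$ have distributions $\nu_n$ and $\nu$, and $\psi_n,Q_n,E_n,S_n$ are the functions attached to $\nu_n$.

\subsection{Stability properties}\label{sec:stab}
In this subsection, $\nu_n$ and $\nu$ are arbitrary probability measures on $\RR^d$.

\begin{lem}\label{lem:minty}
Let $u_n\to u$ in $\BB$, and let $x_n\in\RR^d$ satisfy
$$
\limsup_{n\to\infty}\,\langle x_n,v-u_n\rangle\leq\langle Q(v),v-u\rangle\qquad\text{for a.e. }v\in\BB .
$$
Then $(x_n)$ is bounded. If $Q$ is continuous at $u$, then $x_n\to Q(u)$.
\end{lem}

\begin{proof}
Let $\ell=\limsup\Vert x_n-Q(u)\Vert\in[0,+\infty]$. Along a subsequence, $x_n-Q(u)=\ell_ne_n$ with $\ell_n\to\ell$ and unit vectors $e_n\to e$. For a.e. $v\in\BB$ in the open cone $\langle e,v-u\rangle>\Vert v-u\Vert/2$, we get
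$$
\frac\ell2\,\Vert v-u\Vert\leq\lim\,\langle x_n-Q(u),v-u_n\rangle\leq\langle Q(v)-Q(u),v-u\rangle ,
$$
whence $\ell\leq2\Vert Q(v)-Q(u)\Vert$. There are such points $v$ arbitrarily close to $u$, and both claims follow.
\end{proof}

The next lemma is the key step.

\begin{lem}\label{lem:key}
If $X_n\law X$, then $Q_n\to Q$ a.e. along a subsequence.
\end{lem}

\begin{proof}
Let $\psi^*(x)=\sup_{v\in\BB}\{\langle x,v\rangle-\psi(v)\}$. By \eqref{subgrad}, the supremum for $x=Q(u)$ is attained at $v=u$. Being a supremum of $1$-Lipschitz functions that is finite somewhere, $\psi^*$ is finite and $1$-Lipschitz on $\RR^d$. The same remarks apply to $\psi_n^*$, and for all $u,v\in\BB$,
\begin{align*}
\psi^*(Q_n(u))-\psi^*(Q(u))&\geq\langle Q_n(u),v\rangle-\psi(v)-\langle Q(u),u\rangle+\psi(u),\\
\psi_n^*(Q(u))-\psi_n^*(Q_n(u))&\geq\langle Q(u),u\rangle-\langle Q_n(u),u\rangle .
\end{align*}
Put $h_n=\psi^*-\psi_n^*-c_n$, where the constant $c_n$ makes $h_n(0)=0$. Adding the two lines and using \eqref{subgrad},
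\begin{equation}\label{key}
h_n(Q_n(u))-h_n(Q(u))\geq\langle Q_n(u)-Q(v),v-u\rangle .
\end{equation}
The choice $v=u$ shows that
$$
A_n(u)=\arctan h_n(Q_n(u))-\arctan h_n(Q(u))\geq0 .
$$
The functions $\arctan h_n$ are $2$-Lipschitz and bounded by $\pi/2$, so (F2) gives
$$
\int_\BB A_n\,dU_d=\int_{\RR^d}\arctan h_n\;d(\nu_n-\nu)\longrightarrow0 .
$$
Pass to a subsequence along which $A_n\to0$ a.e. By (F1), almost every $u$ is a continuity point of $Q$ at which $A_n(u)\to0$. Fix such a point. Since $|h_n(Q(u))|\leq2\Vert Q(u)\Vert$, the two angles in $A_n(u)$ remain in a compact subset of $]-\pi/2,\pi/2[$, on which the tangent is uniformly continuous. Hence the left-hand side of \eqref{key} tends to $0$. Lemma \ref{lem:minty}, with $u_n=u$ and $x_n=Q_n(u)$, yields $Q_n(u)\to Q(u)$.
\end{proof}

\begin{prop}\label{prop:stab}
\ 
\begin{enumerate}
\item[(i)] If $X_n\law X$ and $K\subset\BB$ is compact, then $\limsup_n\sup_K\Vert Q_n-Q\Vert$ is finite, and it is zero if $Q$ is continuous at each point of $K$. In particular, $Q_n\to Q$ a.e.
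\item[(ii)] If $\psi_n\to\psi$ a.e., then $X_n\law X$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Take a subsequence and points $u_n\to u$ in $K$ such that $\Vert Q_n(u_n)-Q(u_n)\Vert$ tends to the upper limit in question. By Lemma \ref{lem:key}, we may also assume that $Q_n\to Q$ a.e. Then, by \eqref{subgrad}, for a.e. $v$,
$$
\langle Q_n(u_n),v-u_n\rangle\leq\langle Q_n(v),v-u_n\rangle\longrightarrow\langle Q(v),v-u\rangle .
$$
By Lemma \ref{lem:minty}, $Q_n(u_n)$ is bounded, and it tends to $Q(u)$ if $Q$ is continuous at $u$. The sequence $Q(u_n)$ has the same two properties, which proves the claim. For the last assertion, let $K$ be a single continuity point.

(ii) For a.e. $u$ and a.e. $v$, \eqref{subgrad} gives
$$
\langle Q_n(u),v-u\rangle\leq\psi_n(v)-\psi_n(u)\longrightarrow\psi(v)-\psi(u)\leq\langle Q(v),v-u\rangle .
$$
By Lemma \ref{lem:minty} and (F1), $Q_n(U)\to Q(U)$ almost surely, hence in distribution.
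\end{proof}

\subsection{Main results}
We begin with \cite[Theorem 2.2]{BBT}.

\begin{thm}\label{thm:carac}
For $\nu_1,\nu_2\in\mathcal P_1(\RR^d)$,
$$
\nu_1=\nu_2\iff Q_1=Q_2\text{ a.e.}\iff S_1=S_2\text{ a.e.}\iff E_1=E_2\text{ a.e.}
$$
\end{thm}

\begin{proof}
If $\nu_1=\nu_2$, Lemma \ref{lem:key} applied to a constant sequence gives $Q_1=Q_2$ a.e. The converse holds because $Q_i(U)\sim\nu_i$. Next, for a.e. $\varphi$, the function $t\mapsto(Q_1-Q_2)(t\varphi)$ is integrable on $]0,1[$. Its primitives vanishing at $0$ and at $1$ are respectively
$$
r\mapsto r\,(E_1-E_2)(r\varphi)\qquad\text{and}\qquad r\mapsto(r-1)(S_1-S_2)(r\varphi).
$$
If one of these three functions vanishes a.e., so do the other two, and Fubini's theorem concludes.
\end{proof}

We come to the main theorem. It contains \cite[Theorem 2.3]{BBT}, in which $\nu$ and all the $\nu_n$ are assumed to lie in $\mathcal P_*(\RR^d)$.

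\begin{thm}\label{thm:E}
Let $\nu_n$ and $\nu$ be probability measures on $\RR^d$, with $Q$ continuous on $\Bd$. The following are equivalent.
\begin{enumerate}
\item[(i)] $X_n\law X$.
\item[(ii)] $E_n\to E$ uniformly on every compact $K\subset\Bd$.
\item[(iii)] $E_n(u)\to E(u)$ for every $u\in\Bd$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i). For $0\leq\eta<1$, the set $K_\eta=\{tu:\eta\leq t\leq1,\ u\in K\}$ is a compact subset of $\BB$, and it avoids the origin if $\eta>0$. Splitting $\int_0^1(Q_n-Q)(tu)\,dt$ at $t=\eta>0$,
$$
\sup_K\Vert E_n-E\Vert\leq\eta\,\sup_{K_0}\Vert Q_n-Q\Vert+\sup_{K_\eta}\Vert Q_n-Q\Vert .
$$
By Proposition \ref{prop:stab}(i), the first supremum on the right stays bounded and the second tends to $0$. Letting $n\to\infty$ and then $\eta\to0$ gives (ii). Clearly (ii) implies (iii). Under (iii), $\psi_n\to\psi$ pointwise by \eqref{psiE}, and Proposition \ref{prop:stab}(ii) gives (i).
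\end{proof}

\begin{rem}
Without any assumption on $Q$, one has $X_n\law X$ if and only if $E_n\to E$ a.e. Indeed, Proposition \ref{prop:stab}(i) allows us to apply the bounded convergence theorem along almost every radius, and the proof of the converse is unchanged.
\end{rem}

We turn to superquantiles. For distributions in $\mathcal P_*(\RR^d)$, \cite[Theorem 2.4]{BBT} asserts that $X_n\law X$ if and only if $S_n\to S$ a.e., provided that some random variable $Z>1$ satisfies
\begin{equation}\label{dom}
\EE[Z\ln Z]<\infty\qquad\text{and}\qquad\Vert X_n\Vert\leq Z\quad\text{a.s. for all }n .
\end{equation}
Condition \eqref{dom} makes $(X_n)$ uniformly integrable. The next theorem therefore proves this assertion when $d=1$, when the vectors in \eqref{dom} are $X_n=Q_n(U)$, and in general with convergence in probability in place of convergence a.e.

\begin{thm}\label{thm:S}
Let $\nu_n,\nu\in\mathcal P_1(\RR^d)$.
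\begin{enumerate}
\item[(i)] If $S_n\to S$ a.e., or only in $U_d$-probability, then $X_n\law X$.
\item[(ii)] If $X_n\law X$ and $(X_n)$ is uniformly integrable, then $S_n\to S$ in $U_d$-probability. The convergence holds a.e. if moreover $d=1$ or $\EE[\sup_n\Vert Q_n(U)\Vert]<\infty$.
\item[(iii)] If $X_n\law X$, $Q$ is continuous on $\Bd$ and $\sup_n\EE\Vert X_n\Vert^p<\infty$ for some $p>d$, then $S_n\to S$ uniformly on compact subsets of $\Bd$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Arguing along subsequences, we may assume convergence a.e. For a.e. $\varphi$, the maps $Q_n$ and $Q$ are integrable along the diameter through $\varphi$, and $S_n(\pm r\varphi)\to S(\pm r\varphi)$ for all $r$ in a set $I\subset\,]0,1[$ of full measure. Fix such a $\varphi$ and $r\in I$. The function $q_n(t)=\langle Q_n(t\varphi),\varphi\rangle$ is nondecreasing on $]-1,1[$. On $[-r,r]$ it thus lies between its means over $]-1,-r[$ and $]r,1[$, that is,
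$$
\langle S_n(-r\varphi),\varphi\rangle\leq q_n(t)\leq\langle S_n(r\varphi),\varphi\rangle .
$$
Both bounds converge. By \eqref{psiE}, $\psi_n(s\varphi)=\int_0^sq_n(t)\,dt$, so $|\psi_n(s\varphi)|\leq Ms$ for $0<s<r$, with $M$ independent of $n$ and $s$. If moreover $s\in I$, then
$$
\psi_n(r\varphi)-\psi_n(s\varphi)=\big\langle(1-s)S_n(s\varphi)-(1-r)S_n(r\varphi),\varphi\big\rangle\longrightarrow\psi(r\varphi)-\psi(s\varphi).
$$
Hence $\limsup_n|\psi_n(r\varphi)-\psi(r\varphi)|\leq Ms+|\psi(s\varphi)|$, which tends to $0$ with $s$. So $\psi_n\to\psi$ a.e., and Proposition \ref{prop:stab}(ii) applies.

(ii) Let $\Delta_n(\varphi)=\int_0^1\Vert(Q_n-Q)(t\varphi)\Vert\,dt$, so that
$$
(1-r)\Vert(S_n-S)(r\varphi)\Vert\leq\Delta_n(\varphi)
\qquad\text{and}\qquad
\int\Delta_n\,d\sigma=\EE\Vert Q_n(U)-Q(U)\Vert .
$$
The last expectation tends to $0$, because $Q_n\to Q$ a.e. and uniform integrability depends only on the distributions $\nu_n$. Thus $\Delta_n\to0$ in $L^1(\sigma)$, and $S_n\to S$ in probability. If $d=1$, the sphere has two points and $\Delta_n\to0$ at both. If $\sup_n\Vert Q_n\Vert$ is $U_d$-integrable, it is integrable along almost every radius, and $\Delta_n\to0$ a.e. by dominated convergence.

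(iii) We use a standard cone estimate. The condition $p>d$ also appears in the stability theory of \cite{DM}. Suppose that $y=Q_n(u)\neq0$ and put $\delta=(1-\Vert u\Vert)/3$. The open ball $D$ with center $u+2\delta y/\Vert y\Vert$ and radius $\delta$ lies in $\BB$, and $U_d(D)\geq c_d\delta^d$ for some $c_d>0$. For $v\in D$,
$$
\delta\Vert y\Vert\leq\langle y,v-u\rangle\leq\langle Q_n(v),v-u\rangle\leq3\delta\Vert Q_n(v)\Vert .
$$
Therefore $c_d\delta^d(\Vert y\Vert/3)^p\leq\EE\Vert X_n\Vert^p$, which gives $\Vert Q_n(u)\Vert\leq C(1-\Vert u\Vert)^{-d/p}$ with $C$ independent of $n$ and $u$. In the limit, $Q$ obeys the same bound on $\Bd$. For $0<a\leq\Vert u\Vert\leq b<1-\eta<1$, it follows that
$$
(1-b)\Vert S_n(u)-S(u)\Vert\leq\sup_{a\leq\Vert v\Vert\leq1-\eta}\Vert Q_n(v)-Q(v)\Vert+2C\int_0^\eta s^{-d/p}\,ds .
$$
We let $n\to\infty$, using Proposition \ref{prop:stab}(i), and then $\eta\to0$.
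\end{proof}

\section{A counterexample for superquantiles}\label{sec:counter}

The proof of \cite[Theorem 2.4]{BBT} identifies the expectation of a supremum over the $X_n$ with that of the same supremum over the $Q_n(U)$. The two sequences have the same marginal distributions, but their joint distributions may differ. The following example shows that the statement itself is affected. It places a steep perturbation on a small cap that travels around the sphere.

\begin{prop}\label{prop:counter}
Let $d\geq2$. There are random vectors $X_n$ and $X$, with distributions in $\mathcal P_*(\RR^d)$, such that \eqref{dom} holds, $X_n\law X$, and
$$
\limsup_{n\to\infty}\Vert S_n(u)-S(u)\Vert\geq\frac18\qquad\text{for every }u\in\Bd .
$$
\end{prop}

\begin{proof}
For each integer $k\geq2$, choose a finite set $\Theta_k\subset\Sph$ such that every $\varphi\in\Sph$ satisfies $\langle\varphi,\theta\rangle\geq1-1/(4k)$ for some $\theta\in\Theta_k$. List all the pairs $(\theta,1/k)$ with $\theta\in\Theta_k$ as a sequence $(\theta_n,\delta_n)$, so that $\delta_n\to0$. Take $X=U$, $Q(u)=u$, and
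$$
\psi_n(u)=\frac{\Vert u\Vert^2}2+\frac{(\langle u,\theta_n\rangle-1+\delta_n)_+^2}{2\delta_n^2},
\qquad
Q_n(u)=u+\frac{(\langle u,\theta_n\rangle-1+\delta_n)_+}{\delta_n^2}\,\theta_n .
$$
The map $Q_n=\nabla\psi_n$ is continuous, is bounded by $1+1/\delta_n$ on $\BB$, and satisfies $\langle Q_n(u)-Q_n(v),u-v\rangle\geq\Vert u-v\Vert^2$. It is thus a homeomorphism onto its image, and the law $\nu_n$ of $Q_n(U)$ belongs to $\mathcal P_*(\RR^d)$.

Outside the cap $C_n=\{u\in\BB:\langle u,\theta_n\rangle>1-\delta_n\}$, the map $Q_n$ is the identity. The cap lies in a cylinder of height $\delta_n$ and radius $\sqrt{2\delta_n}$, and in the region $\Vert u\Vert\geq1/2$, where $U_d$ has a bounded density. Hence, for a constant $c$ depending only on $d$,
\begin{equation}\label{cap}
m_n=U_d(C_n)\leq c\,\delta_n^{(d+1)/2}.
\end{equation}
In particular, $\nu_n\to U_d$ in total variation.

We now couple the $\nu_n$. Let $V$ be uniform on $]0,1[$. Given $V$, draw $W_n$ from $U_d$ conditioned on $C_n$ if $V\leq m_n$, and from $U_d$ conditioned on $\BB\setminus C_n$ otherwise. Then $W_n\sim U_d$, so $X_n=Q_n(W_n)$ has law $\nu_n$. By \eqref{cap},
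$$
\Vert X_n\Vert\leq1+\delta_n^{-1}\mathbf 1_{\{V\leq m_n\}}\leq Z,\qquad\text{where }Z=1+(c/V)^{2/(d+1)} .
$$
As $\EE[Z^p]<\infty$ for $1<p<(d+1)/2$, condition \eqref{dom} holds.

Finally, fix $u=r\varphi\in\Bd$. For infinitely many $n$, we have $\langle\varphi,\theta_n\rangle\geq1-\delta_n/4\geq r$. For these $n$ and for $t\geq1-\delta_n/4$, one has $t\langle\varphi,\theta_n\rangle\geq1-\delta_n/2$. Consequently,
$$
(1-r)\Vert S_n(u)-S(u)\Vert=\int_r^1\frac{(t\langle\varphi,\theta_n\rangle-1+\delta_n)_+}{\delta_n^2}\,dt\geq\frac{\delta_n}4\cdot\frac1{2\delta_n}=\frac18 ,
$$
which completes the proof.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclu}

The characterization of convergence in distribution by expected shortfalls follows from the pointwise inequality \eqref{key} and Lemma \ref{lem:minty}. Section \ref{sec:stab} uses only that the reference distribution is equivalent to the Lebesgue measure on a bounded open convex set. It therefore applies, with other Lipschitz constants, to references such as the uniform distribution on a cube.

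Superquantiles behave differently because they integrate $Q$ up to the boundary of the ball. For a limit in $\mathcal P_*(\RR^d)$, bounded moments of some order $p>d$ ensure their locally uniform convergence. By \eqref{cap}, the sequence of Proposition \ref{prop:counter} has bounded moments of order $(d+1)/2$. For $d\geq2$, we have not determined whether bounded moments of order $p$ imply convergence almost everywhere when $(d+1)/2<p\leq d$.

\end{document}
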